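\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Asymmetric Equilibria in the Gu--Norman Search Model:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gu and Norman (2020) show that, under a boundary condition on steady states, their search model has equilibria in which identical groups are treated unequally. This note proves their result under the same condition, using the intermediate value theorem and no derivatives. The idea is to solve the steady state equation for the share of high tech firms, in which it is linear. Their restriction on the separation rate turns out to be unnecessary. If, in addition, separations are rare enough and worker types are revealed on the job with positive probability, an asymmetric equilibrium exists for all positive group sizes.
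\end{abstract}

\section{Introduction}

\textit{Self-fulfilling discrimination} occurs when employers hold different beliefs about two identical groups, and the groups respond in ways that make those beliefs correct. In \citet{gu2020} the response is a choice of occupation. Qualified workers who expect few good offers settle for low tech jobs. Their departure worsens their group's pool of job seekers, and high tech employers then have a reason to screen that group more severely.

The main result of Gu and Norman, their Proposition 6, starts from a boundary condition that yields a mixed symmetric equilibrium. It asserts that every share $p$ of high tech firms near the symmetric value supports an asymmetric equilibrium for suitable group sizes. For small separation rates, it also asserts that the size of the favored group increases strictly with $p$, and that discrimination is possible for a robust set of group sizes.

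Their proof treats each group's pool quality as an implicit function of $p$. It selects roots of two nonlinear equations, signs partial derivatives at those roots, and differentiates implicitly. This requires differentiability and nondegenerate roots. It also uses a restriction on the separation rate to sign one derivative.\footnote{The statement asks for a small separation rate and the proof for a large one. Neither is needed here.}

This note reverses the roles of the variables. The steady state equation is linear in $p$, so \textit{$p$ is an explicit function of pool quality}. There is one curve for a group that accepts low tech jobs and one for a group that rejects them, and an asymmetric equilibrium comes from a pair of points at the same height. Both curves cross a band around the symmetric value of $p$ from top to bottom. This one observation gives existence, monotonicity, and an open interval of group sizes, for any separation rate at which the boundary condition holds. No result of Gu and Norman is assumed.

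Several ingredients are borrowed. The construction of the symmetric equilibrium is that of Gu and Norman, as is the plan of giving the groups opposite acceptance rules and choosing group sizes to balance entry. They also use linearity in $p$, at two fixed beliefs in their one-group model. Comparing extreme solutions in place of differentiating is in the spirit of \citet{milgrom1994}. Pairs of points at equal height on two curves are the subject of the mountain climbing problem \citep{homma1952,whittaker1966}, though no theorem on that problem is needed. For the economics, \citet{coate1993} is the standard model of self-fulfilling beliefs, \citet{moro2004} study specialization between groups, and \citet{mailath2000} obtain inequality from search. \citet{onuchic2023} surveys the field. I know of no earlier proof of Proposition 6 other than the original.

\section{The Model}

The model is that of \citet{gu2020}. Groups $j\in\{f,m\}$ have population shares $\lambda^f+\lambda^m=1$, and a fraction $\psi\in(0,1)$ of each is qualified. Every period, an unemployed worker meets a high tech firm with probability $p$ and a low tech firm otherwise. Wages and the flow value of unemployment satisfy $w_h>w_l>b$. The discount factor is $\beta\in(0,1)$, and jobs end exogenously with probability $\phi\in(0,1)$.

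Anyone produces $y_l>w_l$ in a low tech job. In a high tech job, a qualified worker produces $y_h>w_h>0$. An unqualified one produces nothing and is discovered and dismissed with probability $r\in[0,1]$ per period.

Before hiring, a high tech firm sees the worker's group and a signal $\theta$ with density $f_q$ or $f_u$, according to type. On $(0,1)$ the densities are positive, and $\ell=f_q/f_u$ is continuous and strictly increasing.\footnote{Continuity is implicit in Gu and Norman, whose equation (5) defines interior hiring thresholds by exact indifference.}

\subsection{Firms' Problem}

Put $d=\beta(1-\phi)$. Vacancies are worth zero by free entry, so the three kinds of filled job are worth
\[
W_q=\frac{y_h-w_h}{1-d}>0,\qquad W_u=\frac{-w_h}{1-d(1-r)}<0,\qquad W_l=\frac{y_l-w_l}{1-d}>0.
\]
Let $\pi$ be the qualified fraction of a group's unemployed. A high tech firm hires when $\pi W_qf_q(\theta)+(1-\pi)W_uf_u(\theta)\ge0$, so a meeting is worth
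\[
H(\pi)=\int_0^1\big[\pi W_qf_q(\theta)+(1-\pi)W_uf_u(\theta)\big]^+\,d\theta .
\]
Write $A_q(\pi)$ and $A_u(\pi)$ for the probabilities that the two types are hired.

\begin{lemma}\label{hiring}
The functions $H,A_q,A_u$ are continuous, nondecreasing, and zero at $0$. Moreover, $H$ is strictly increasing where it is positive, and $A_q$ is strictly increasing where $0<A_q<1$. Finally, $A_u\le A_q$, and $A_q=1$ implies $A_u=1$.
\end{lemma}

Define
\[
L(\pi)=W_l-H(\pi),\qquad M(\pi)=H(\pi)-(1-\pi)W_l .
\]
Suppose qualified workers accept low tech jobs with probability $\alpha$, while unqualified workers accept all jobs. The advantage of meeting the group as a high tech rather than a low tech firm is
\[
H(\pi)-(1-\pi+\alpha\pi)W_l=(1-\alpha)M(\pi)-\alpha L(\pi).
\]
Note that $L$ is nonincreasing, $M$ is strictly increasing, and $L+M=\pi W_l$. In the relevant case $W_l<W_q$, the functions $M$ and $L$ have unique zeros $\underline\pi$ and $\overline\pi$, with $0<\underline\pi<\overline\pi<1$. Thus $M>0$ exactly above $\underline\pi$, and $L>0$ exactly below $\overline\pi$.

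Firms are indifferent between sectors when\footnote{As in Gu and Norman, groups are weighted by population shares. Also as there, the vacancy cost is small, and the total mass of vacancies, which adjusts to give zero profit, is left implicit.}
\begin{equation}\label{entry}
\sum_{j}\lambda^j\big[(1-\alpha^j)M(\pi^j)-\alpha^jL(\pi^j)\big]=0.
\end{equation}

\subsection{Workers' Optimization}

A qualified worker gets a high tech offer with probability $Q=pA_q(\pi)$. Her gains from taking each kind of job, relative to remaining unemployed, satisfy
\[
S_k=w_k-b+d\,\big[S_k-QS_h-(1-p)S_l^+\big],\qquad k=h,l.
\]
Subtracting gives $S_h-S_l=(w_h-w_l)/(1-d)$, and hence
\[
(1-d+dQ)S_l+d(1-p)S_l^+=w_l-b-dQ\,\frac{w_h-w_l}{1-d}.
\]
The left side has the sign of $S_l$. With $Q^*=\frac{(1-d)(w_l-b)}{d(w_h-w_l)}>0$, optimality therefore means
\begin{equation}\label{worker}
\alpha^j=1\ \text{ if }pA_q(\pi^j)<Q^*,\qquad \alpha^j=0\ \text{ if }pA_q(\pi^j)>Q^*,
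\end{equation}
with any $\alpha^j\in[0,1]$ allowed at equality.

\subsection{Steady State Conditions}

Let
\[
\varepsilon=\frac{\phi}{\phi+(1-\phi)r}\in(0,1],\qquad x(\pi)=\frac{1-\psi}{\psi}\,\frac{\pi}{1-\pi}.
\]
When flows balance, the unemployment rates of qualified and unqualified workers are $\phi/[\phi+(1-p)\alpha+pA_q]$ and $\phi/[\phi+1-p+p\varepsilon A_u]$. Their ratio must equal $x(\pi)$. So a steady state is a zero of
\begin{equation}\label{G}
G(\pi,\alpha,p)=\phi+1-p+p\varepsilon A_u(\pi)-x(\pi)\big[\phi+(1-p)\alpha+pA_q(\pi)\big].
\end{equation}
This is Gu and Norman's function $G$ multiplied by $\phi$. It is strictly decreasing in $\alpha$ when $\pi>0$ and $p<1$, and independent of $\alpha$ when $p=1$.

\begin{definition}
A (two sector) equilibrium is a list $(\pi^f,\pi^m,\alpha^f,\alpha^m,p)$ with $0<p<1$ that satisfies \eqref{entry}, \eqref{worker}, and $G(\pi^j,\alpha^j,p)=0$ for both groups. It is fully mixed and symmetric if $\pi^f=\pi^m$ and $\alpha^f=\alpha^m\in(0,1)$.
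\end{definition}

\section{Equilibria with Discrimination}

The hypothesis of Gu and Norman is that some $\Pi^*\in(\underline\pi,\overline\pi)$ satisfies
\begin{equation}\label{C}
A_q(\Pi^*)=Q^*\qquad\text{and}\qquad G(\Pi^*,\cdot\,,1)<0<G\Big(\overline\pi,1,\frac{Q^*}{A_q(\overline\pi)}\Big).
\end{equation}

\begin{proposition}\label{main}
Under \eqref{C}, a fully mixed symmetric equilibrium exists. Take any such equilibrium, with pool quality $\pi^*$ and $p^*=Q^*/A_q(\pi^*)$. There are numbers $0<\underline p<p^*<\overline p<1$ and functions $\pi^f,\pi^m,\lambda^m:[\underline p,\overline p]\to(0,1)$ with the following properties.
\begin{enumerate}
\item[(i)] For each $p$ we have $\pi^f(p)<\pi^*<\pi^m(p)$, and $(\pi^f(p),\pi^m(p),1,0,p)$ is an equilibrium when group $m$ has population share $\lambda^m(p)$.
\item[(ii)] The share $\lambda^m(p)$ is strictly increasing in $p$.
\item[(iii)] Every share of group $m$ in the nonempty open interval $(\lambda^m(\underline p),\lambda^m(\overline p))$ admits an equilibrium with $\pi^f<\pi^*<\pi^m$, $\alpha^f=1$, and $\alpha^m=0$.
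\end{enumerate}
\end{proposition}

This is Proposition 6 of Gu and Norman without the restriction on $\phi$. Part (iii) supplies the set of population shares that they call generic or robust.

The proof is in the appendix, and it is easy to picture. Plot against $\pi$ the value of $p$ that makes $\pi$ a steady state. The curve for $\alpha=1$ starts above one and is below $p^*$ by the time it reaches $\pi^*$. The curve for $\alpha=0$ is still above $p^*$ at $\pi^*$ and later becomes negative. So one crosses the levels near $p^*$ to the left of $\pi^*$, and the other to the right. A continuous curve coming from above reaches higher levels first, even if it is not monotone. A larger $p$ therefore goes with worse pools in both groups, and high tech entry then requires a larger favored group.

\subsection{Numerical Example}

Take Gu and Norman's specification $f_q=2\theta$, $f_u=2(1-\theta)$, $W_q=-W_u=1$. Then $A_q=\pi(2-\pi)$ and $A_u=H=\pi^2$. Let $\psi=0.9$, $\phi=0.02$, and $r=1$, and choose $y_l$ and $b$ so that $W_l=1/4$ and $Q^*=0.64$. This gives $\underline\pi\approx0.390$, $\Pi^*=0.4$, and $\overline\pi=0.5$. The two values of $G$ in \eqref{C} are about $-0.026$ and $0.081$, so Proposition~\ref{main} applies.

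\section{Discussion: Arbitrary Group Sizes}

A small separation rate plays no part in Proposition~\ref{main}, but it yields a stronger conclusion if one group is allowed to randomize.

\begin{proposition}\label{all}
Suppose that \eqref{C} holds and $\psi\varepsilon W_q\le(1-\psi)|W_u|$. Then every $\lambda^m\in(0,1)$ admits an equilibrium with $\pi^f<\pi^m$ and $\alpha^f>\alpha^m$.
\end{proposition}

If $r>0$, the extra inequality holds for all small $\phi$, because $\varepsilon\le\phi/r$, $W_q\le(y_h-w_h)/(1-\beta)$, and $|W_u|\ge w_h$. It also holds in the example above. Its role is to make a group's steady state unique given $\alpha$ and $p$. One can then move continuously from rejection of low tech jobs by both groups to acceptance by both, switching one group at a time. Firms are indifferent somewhere along the way.

\section{Conclusion}

Once the steady state is solved for the share of high tech firms, the Gu--Norman result reduces to two curves crossing a band. Their boundary condition alone gives discrimination for an open interval of group sizes. With $r>0$ and sufficiently rare separations, it gives discrimination for all positive group sizes.

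\appendix
\section{Appendix: Omitted Proofs}

\subsection{Proof of Lemma~\ref{hiring}}

\begin{proof}
The bracket in the definition of $H$ is affine and strictly increasing in $\pi$, and negative at $\pi=0$. This gives the claims about $H$.

A worker is hired when $\ell(\theta)\ge\tau=(1-\pi)|W_u|/(\pi W_q)$, and $\tau$ falls continuously and strictly from $\infty$ to $0$ as $\pi$ rises. For both types, the distribution of $\ell(\theta)$ is atomless and has the same interval as its support. This gives every claim about $A_q$ and $A_u$ except $A_u\le A_q$. For that, note that $f_q\ge f_u$ on the hiring set if $\tau\ge1$, and $f_q\le f_u$ on its complement if $\tau<1$.
\end{proof}

\subsection{Proof of Proposition~\ref{main}}

\begin{proof}
\textbf{The symmetric equilibrium.} By \eqref{entry} and \eqref{worker}, full mixing requires $\alpha=M/(L+M)\in(0,1)$ and $p=Q^*/A_q<1$. So the pool quality must be a zero in $(\Pi^*,\overline\pi)$ of the continuous function
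\[
g(\pi)=G\Big(\pi,\frac{M(\pi)}{L(\pi)+M(\pi)},\frac{Q^*}{A_q(\pi)}\Big).
\]
Condition \eqref{C} says $g(\Pi^*)<0<g(\overline\pi)$, so such a zero exists. Let $\pi^*$ be any one.

We have $A_q(\pi^*)<1$. Otherwise $A_q=A_u=1$ and $p=Q^*$ at both $\pi^*$ and $\overline\pi$, while $x$ and $\alpha$ are smaller at $\pi^*$, so that $g(\pi^*)>g(\overline\pi)>0$. Hence $A_q$ is strictly increasing near $\pi^*$. In particular $p^*=A_q(\Pi^*)/A_q(\pi^*)<1$, and $\pi^*$ gives a fully mixed symmetric equilibrium.

\medskip\noindent\textbf{Two curves.} Since $\varepsilon A_u\le A_q$, we have $G(\pi,1,p)\le(1-x)(\phi+1-p+pA_q)$. So \eqref{C} forces $x<1$ on $[0,\overline\pi]$. Solving $G=0$ for $p$, with $\alpha=1$ and $\alpha=0$ respectively, gives
\[
P^f=\frac{(1+\phi)(1-x)}{1-\varepsilon A_u-x(1-A_q)}\ \text{ on }[0,\pi^*],\qquad
P^m=\frac{1+\phi-\phi x}{1-\varepsilon A_u+xA_q}\ \text{ on }[\pi^*,1).
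\]
The denominators are at least $(1-x)(1-A_q)>0$ and $xA_q>0$. Thus the curves are continuous, and in each case $G$ has the sign of $P^j(\pi)-p$. Because $G(\pi^*,1,p^*)<0<G(\pi^*,0,p^*)$,
\[
P^f(0)=1+\phi,\qquad P^f(\pi^*)<p^*<P^m(\pi^*),\qquad P^m<0\text{ near }1.
\]
Choose $a<\pi^*<c$ close enough to $\pi^*$ that
\begin{equation}\label{band}
P^f(a)<p<P^m(c)\qquad\text{and}\qquad pA_q(a)<Q^*<pA_q(c)
\end{equation}
hold at $p=p^*$. They then hold throughout a band $[\underline p,\overline p]\subset(0,1)$ with $p^*$ in its interior.

Both $P^f$ on $[0,a]$ and $P^m$ on $[c,1)$ start above the band and finish below it. Within these domains, let the closed interval $J^j$ end at the first point where $P^j=\underline p$, and begin at the last earlier point where $P^j=\overline p$. Then
\begin{equation}\label{cross}
\text{on $J^j$, the curve $P^j$ runs from $\overline p$ to $\underline p$ without leaving $[\underline p,\overline p]$.}
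\end{equation}
For $(s,t)\in J^f\times J^m$ we have $s<\overline\pi$ and $t>\underline\pi$, so $L(s)$ and $M(t)$ are positive. Hence
\[
\Lambda(s,t)=\frac{L(s)}{L(s)+M(t)}\in(0,1)
\]
is continuous, nonincreasing in $s$, and strictly decreasing in $t$.

\emph{If $P^f(s)=P^m(t)=p$, then $(s,t,1,0,p)$ is an equilibrium for $\lambda^m=\Lambda(s,t)$.} Indeed, the steady state conditions hold by the definition of the curves, \eqref{worker} follows from \eqref{band}, and \eqref{entry} reads $\lambda^mM(t)=\lambda^fL(s)$.

\medskip\noindent\textbf{Parts (i) and (ii).} Let $\pi^j(p)$ be the first point of $J^j$ where $P^j=p$, and let $\lambda^m(p)=\Lambda(\pi^f(p),\pi^m(p))$. This proves (i). By \eqref{cross} and the intermediate value theorem, higher levels are reached strictly earlier. So both $\pi^j(p)$ are strictly decreasing, which proves (ii).

\medskip\noindent\textbf{Part (iii).} Fix $\lambda$ strictly between $\lambda^m(\underline p)$ and $\lambda^m(\overline p)$, the values of $\Lambda$ at the upper right and lower left corners of $J^f\times J^m$. Let $Z$ be the set where $\Lambda=\lambda$, that is, where $M(t)=(1-\lambda)L(s)/\lambda$. Since $L$ is monotone and $M$ is strictly increasing, $Z$ is the graph of a continuous function on an interval, and so is connected.

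Each of the two boundary paths between those corners meets $Z$. By \eqref{cross}, $P^f(s)-P^m(t)$ is nonnegative on one path (the left and top sides) and nonpositive on the other (the bottom and right sides). It therefore vanishes at some point of $Z$, and that point gives the required equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{all}}

\begin{proof}
Using $H=\pi A_qW_q+(1-\pi)A_uW_u$, we can write
\[
xA_q-\varepsilon A_u=\frac{1-\psi}{\psi W_q}\,\frac{H}{1-\pi}+\Big(\frac{(1-\psi)|W_u|}{\psi W_q}-\varepsilon\Big)A_u,
\]
which is nondecreasing in $\pi$ under the hypothesis. So $G$ decreases strictly in $\pi$, from a positive value to $-\infty$. Its unique zero $\sigma(\alpha,p)$ is therefore continuous, and is strictly decreasing in $\alpha$ when $p<1$.

The preceding proof shows $Q^*<1$, so $p(z)=Q^*/A_q(z)<1$ for $z\in(\Pi^*,\overline\pi]$. Let $\gamma(z)\in\mathbb R$ solve the linear equation $G(z,\gamma,p(z))=0$. The function $\gamma$ is continuous, and by \eqref{C} it is negative near $\Pi^*$ and exceeds one at $\overline\pi$. Choose $[z_0,z_1]\subset(\Pi^*,\overline\pi)$ with $\gamma(z_0)=0$, $\gamma(z_1)=1$, and $0<\gamma<1$ in between. On this interval,
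\[
\sigma(1,p(z))\le z=\sigma(\gamma(z),p(z))\le\sigma(0,p(z)).
\]
So at $p(z)$, each of the rules $1$, $\gamma(z)$, and $0$ satisfies \eqref{worker} in the steady state that it induces.

Set $p=p(z)$ and $\pi^j=\sigma(\alpha^j,p)$, and follow this continuous path:
\begin{enumerate}
\item $(\alpha^f,\alpha^m)=(\gamma(z),0)$ as $z$ goes from $z_0$ to $z_1$;
\item $(\alpha^f,\alpha^m)=(1,0)$ as $z$ returns to $z_0$;
\item $(\alpha^f,\alpha^m)=(1,\gamma(z))$ as $z$ goes to $z_1$ again.
\end{enumerate}
The left side of \eqref{entry} starts at $M(z_0)>0$ and ends at $-L(z_1)<0$, so it vanishes in between. Except at the two ends of the path, $\alpha^f>\alpha^m$ and hence $\pi^f<\pi^m$.
\end{proof}

\end{document}
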